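# Limits to the representation of irrelevance relations by annotated graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paz, Geva and Studený showed that the graphoid closure of a nest of undirected graphs can be stored in a regular annotated graph, and asked whether annotated graphs can represent all irrelevance relations. The answer depends on how one test in their membership algorithm is extended beyond the regular case.

With the test as written, an Ising model on six binary variables induces a graphoid that no annotated graph with non-empty ranges represents, even if the order of processing is chosen separately for each query. With a stricter test, which agrees with the original one on regular annotated graphs, every graphoid is represented. Under the stricter test, $\Theta(n^2 2^n)$ elements are necessary and sufficient in the worst case for $n$ attributes, already for graphoids induced by probability distributions.

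In the regular case the representation is optimal. Apart from degraded and void elements, a regular annotated graph is determined by its graphoid, and its elements and missing edges form a smallest generating set of elementary triplets. The number of these graphoids is $2^{(3/8+o(1))\binom{n}{\lfloor n/2\rfloor}}$.

**Keywords:** irrelevance relation, graphoid, annotated graph, membership algorithm, lower bound

## 1. Introduction

### 1.1. Motivation

An annotated graph is an undirected graph with a list of instructions, called elements. An element says that a certain edge is to be erased once a certain set of vertices has been eliminated. It may lose its force, or be *degraded*, when other vertices are eliminated first. Paz, Geva and Studený [8] introduced this device and proved that it represents the graphoid closure of any nest of undirected graphs. It therefore subsumes directed acyclic graphs (DAGs) and chain graphs.

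Their theorems concern *regular* annotated graphs. They also observed that their membership algorithm, applied formally to a non-regular annotated graph, recovers the relation of three pairwise independent bits [8, Section 6.1]. They left open whether the model reaches all irrelevance relations.

We show by an example that it does not if the algorithm is kept as written. The only obstacle is the test for degradation: after a change that has no effect in the regular case, all graphoids become representable. We then identify elements that every representation under the new test must contain. A regular annotated graph needs no others, so the output of the annotation algorithm of [8] cannot be shortened for any nest. For general graphoids these compulsory elements can make up a constant fraction of all possible elements.

### 1.2. Organization

Section 2 collects the known facts we use. Section 3 states the results and presents the six-variable example. Proofs follow in Sections 4 and 5. Section 6 applies the results to lattices of graphs and to axiomatization, and lists open problems. The worst-case lower bound is proved in Section 7.

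## 2. Background

### 2.1. Graphoids

Let $V$ be a set of $n$ attributes. Juxtaposition denotes union, and logarithms are binary. A *triplet* $(X,Z,Y)$ consists of disjoint subsets of $V$, and $XYZ$ is its *support*. It is *trivial* if $X$ or $Y$ is empty. A *graphoid* is a set of triplets that contains the trivial ones and is closed under the following rules.

| Rule | Name |
|---|---|
| $(X,Z,Y)\Rightarrow(Y,Z,X)$ | Symmetry |
| $(X,Z,YW)\Rightarrow(X,Z,Y)$ | Decomposition |
| $(X,Z,YW)\Rightarrow(X,ZY,W)$ | Weak Union |
| $(X,ZY,W),\ (X,Z,Y)\Rightarrow(X,Z,YW)$ | Contraction |
| $(X,ZY,W),\ (X,ZW,Y)\Rightarrow(X,Z,YW)$ | Intersection |

The least graphoid containing $\Sigma$ is $gr(\Sigma)$. A distribution *induces* the set of triplets for which $X$ and $Y$ are independent given $Z$. This set obeys the first four rules, and all five if the distribution is strictly positive.

For distinct $a,b\in T$ we write $\langle ab,T\rangle$ for the *elementary* triplet $(a,T\setminus ab,b)$, identified with its symmetrical image. Note that $T$ is the support. The next fact is due to Matúš [7] without Intersection, and to Peña [10, Lemmas 1 and 2] with it.

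**Claim 2.1.** Let $\Sigma$ consist of elementary triplets. The elementary triplets in $gr(\Sigma)$ are those derivable from $\Sigma$ by the following rules, where $a,b\in T$ and $z\notin T$:

$$\langle ab,T\rangle,\ \langle az,Tz\rangle\ \Rightarrow\ \langle ab,Tz\rangle,\ \langle az,Tz\setminus b\rangle,$$
$$\langle ab,Tz\rangle,\ \langle az,Tz\rangle\ \Rightarrow\ \langle ab,T\rangle,\ \langle az,Tz\setminus b\rangle.$$

### 2.2. Representation by Undirected Graphs

For a graph $H$ over $W\subseteq V$, the set $I(H)$ consists of the triplets over $W$ in which $Z$ separates $X$ from $Y$. The *restriction* $H^T$ to $T\subseteq W$ joins two vertices of $T$ if $H$ has a path between them with no inner vertex in $T$.

Fix a graphoid $M$. Call $H$ *sound* if $\langle ab,W\rangle\in M$ for each of its non-edges $ab$.

**Claim 2.2** ([9]; [8, Claim 2.1]). If $H$ is sound, then $I(H)\subseteq M$.

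In particular, restrictions of sound graphs are sound. Let $\Gamma_T$ be the graph over $T$ whose non-edges are exactly the pairs with $\langle ab,T\rangle\in M$. By Claim 2.2 and Weak Union, a triplet $(X,Z,Y)$ with support $T$ lies in $M$ if and only if $\Gamma_T$ has no edge between $X$ and $Y$. Thus $M$ is generated by its elementary triplets.

### 2.3. Regular Annotated Graphs

We follow [8]. An *element* $(ab,R)$ has a two-point *domain* $ab$ and a *range* $R\subseteq V\setminus ab$. It is *void* if $R=\emptyset$. To *degrade* it is to replace its domain by $\emptyset$. An *annotated graph* $(G,K)$ is a graph over $V$ with a set of elements. We call it *proper* if no element is void or degraded.

An edge is *durable* if it is not the domain of an element. An element is *dominant* if its range meets no domain. The annotated graph is *regular* if it satisfies three conditions.

- **(R1)** If $(ab,R)\in K$, $z\in R$ and $v\in ab$, then some path of durable edges leads from $z$ to $v$ inside $Rv$ and meets no range that omits $z$.
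- **(R2)** For each pair $ab$, the ranges of the elements with domain $ab$ are closed under union.
- **(R3)** Let $R,R'$ be ranges. Let $w_1,\dots,w_m$, $m\ge2$, be a path with inner vertices in $R$, both ends outside $R$, and $w_1\in R'$. If $w_1w_m$ is not a durable edge, then some element has a domain $w_iw_j$, $i<j$, and a range containing every $w_h$ with $i<h<j$.

To *process* a set $S$ of vertices is to perform three steps.

1. *Degradation.* Degrade each element $(ab,R)$ that meets the **path test**: some path from $a$ to $b$ has at least one inner vertex, and all its inner vertices lie in $S\setminus R$.
2. *Restriction.* Restrict the graph to the vertices outside $S$, subtract $S$ from all ranges, and drop the elements whose domain meets $S$.
3. *Reduction.* For each void element $(ab,\emptyset)$ erase the edge $ab$, if present. Drop all void elements.

Given a regular annotated graph and a triplet, the *membership algorithm* deletes the elements whose range meets the support. It then repeatedly processes the range of a dominant element until no element is left. It accepts if the triplet is a separation in the resulting graph.

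**Claim 2.3** ([8]). Let $(G,K)$ be regular.

(i) If the domain of an element meets a range $R'$, then the range of that element is contained in $R'$ (Lemma 4.1).

(ii) The path in (R1) can be chosen so that, traversed from $z$, it never steps from outside a range into that range (condition (R1\*) in the proof of Lemma 4.6).

(iii) All annotated graphs arising in the membership algorithm are regular. The answer does not depend on the choices made, and the accepted triplets form a graphoid $I(G,K)$ (Lemma 4.3, Theorems 4.1 and 4.2).

(iv) Some proper regular annotated graph has the same graphoid (Consequences 4.1 and 4.2, with Theorem 4.1).

A *nest* is a sequence of graphs $F_1,\dots,F_m$, each a subgraph of the next. The annotation algorithm turns it into a proper regular annotated graph whose graphoid is $gr(I(F_1)\cup\dots\cup I(F_m))$ [8, Theorems 5.1 and 5.2].

### 2.4. Other Representations

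A graphoid can also be stored as the list of its elementary triplets, of which there are at most $\binom n2 2^{n-2}$. Peña [10] studies this scheme and compares it with lists of dominant triplets. Amini, Aragam and Zhou [2] compress the list for graphoids satisfying the Composition axiom.

Two earlier lower bounds are close in spirit to ours. Geiger, Paz and Pearl [5] found DAGs with hidden vertices whose relations have only exponentially large bases. Boege and Kahle [3, Theorem 3.12] proved that for $n\ge5$ there are at least $2^{n2^{n-6}/3}$ gaussoids, and gaussoids are graphoids. So any universal scheme needs $\Omega(n2^n)$ bits. We know of no earlier lower bound specific to annotated graphs.

## 3. General Annotated Graphs

### 3.1. Definitions and Notation

A non-regular annotated graph may have no dominant element, and the order of processing may affect the answer. We therefore allow every order.

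**Definition 3.1.** A *run* of a proper annotated graph on a non-trivial triplet with support $T$ first deletes the elements whose range meets $T$. It then processes any finite sequence of sets of current vertices, each disjoint from $T$, after which no non-degraded element is left. It accepts if the triplet is a separation in the final graph.

The annotated graph *weakly represents* $M$ if, on each non-trivial triplet, some run correctly decides membership in $M$. It *strongly represents* $M$ if every run does.

Every execution of the membership algorithm is a run. So is the formal application with an arbitrary sequence of elements proposed in [8, Section 6.1]. Our negative results hold for weak representation and our universality result holds for strong representation, so neither depends on a rule for ordering the elements.

Step 1 may also be carried out with a second test, suggested by the operator $\tau$ of the annotation algorithm in [8].

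**Definition 3.2.** The **component test** degrades $(ab,R)$ if the subgraph induced by $R\cup S$ has a connected component that contains a neighbour of $a$, a neighbour of $b$, and a vertex outside $R$.

For an element whose domain avoids $S$, degradation by the path test implies degradation by the component test. Neither test degrades $(ab,R)$ when $S\subseteq R$.

**Definition 3.3.** Let $M$ be a graphoid. A vertex $z\notin T$ is *free* for $\langle ab,T\rangle$ if $\langle az,Tz\rangle\in M$ or $\langle bz,Tz\rangle\in M$. An elementary triplet of $M$ is *essential* if no vertex is free for it.

An element $(ab,R)$ *asserts* the triplet $\langle ab,V\setminus R\rangle$, and is *valid* if that triplet is in $M$. We write $K(M)$ for the set of non-void elements that assert essential triplets.

### 3.2. Main Results

**Theorem 3.1.** *There is a strictly positive distribution of six binary variables whose graphoid is not weakly represented, under the path test, by any proper annotated graph.*

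**Theorem 3.2.**

(i) *On a regular annotated graph, the two tests degrade the same elements at every step of the membership algorithm.*

(ii) *Under the component test, every graphoid is strongly represented by a proper annotated graph with at most $\binom n2 2^{n-2}$ elements.*

(iii) *If a proper annotated graph $(G,K)$ weakly represents a graphoid $M$ under the component test, then $G=\Gamma_V$ and $K\supseteq K(M)$.*

**Theorem 3.3.** *For every sufficiently large $n$, some distribution of $n$ finitely valued variables induces a graphoid $M$ with $|K(M)|\ge n^2 2^n/1000$. Hence the bound in Theorem 3.2(ii) is optimal up to a constant factor, even for weak representation.*

**Theorem 3.4.** *Let $(G,K)$ be proper and regular, and let $M=I(G,K)$.*

(i) *$G=\Gamma_V$ and $K=K(M)$. In particular, distinct proper regular annotated graphs have distinct graphoids.*

(ii) *The least number of elementary triplets whose graphoid closure is $M$ equals $|K|$ plus the number of non-edges of $G$.*

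**Theorem 3.5.** *The number $r(n)$ of graphoids over $V$ given by regular annotated graphs satisfies*
$$\log r(n)=\left(\tfrac38+o(1)\right)\binom{n}{\lfloor n/2\rfloor}.$$

**Remark 3.1.** A void input element is an unconditional order to erase an edge. Excluding such elements loses nothing whenever they may be processed first. Some convention of this kind is needed in Theorem 3.1. Otherwise one could take the complete graph with all valid elements, void ones included, and process $V\setminus T$ in a single step. This simply reads $\Gamma_T$ from a table.

### 3.3. Example

Let $V=\{a,b,x_1,x_2,y_1,y_2\}$, with values $\pm$, and consider the eight edges $ax_i$, $x_iy_j$, $y_jb$. Let $Q$ give a configuration the weight $2^e$, where $e$ counts the edges whose ends agree.

The table lists the weights of the values of $(a,b)$, summed over the variables that are not fixed.

| Fixed values | $++$ | $+-$ | $-+$ | $--$ | Cross-product ratio |
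|---|---|---|---|---|---|
| none | 504 | 369 | 369 | 504 | $(56/41)^2$ |
| $x_1=+$ | 396 | 216 | 153 | 108 | $22/17$ |
| $x_1=y_1=+$ | 336 | 120 | 120 | 48 | $28/25$ |

The weights are invariant under a global change of sign and under the automorphisms of the graph. Hence the ratio is $22/17$ given either value of any single $x_i$ or $y_j$, and it is $28/25$ given $x_i=y_j=+$. Every other non-empty conditioning set contains $x_1x_2$ or $y_1y_2$. Such a set separates $a$ from $b$, and the ratio is 1.

Multiply by $17/22$ the weight of each configuration with $a=b=+$, and normalize. The result is a strictly positive Ising model on the graph with the edge $ab$ added, which is $K_{3,3}$. All the ratios above are multiplied by $17/22$. The induced graphoid therefore has two properties.

- **(E1)** $(a,Z,b)$ holds if and only if $|Z|=1$.
- **(E2)** The vertices $a$ and $b$ have no common neighbour in $\Gamma_V$, since $\Gamma_V$ is a subgraph of this $K_{3,3}$.

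## 4. Proofs

### 4.1. Runs under Either Test

**Observation 4.1.** Let $(G,K)$ be proper. If $(ab,R)\in K$, then every run on a triplet with support $V\setminus R$ ends with a graph over $V\setminus R$ that lacks the edge $ab$. Consequently, if $(G,K)$ weakly represents a graphoid $M$, then all its elements are valid. Moreover, $G=\Gamma_V$.

**Proof:** Each processed set lies in the current range of the element. So the element is never degraded, and its domain is never hit. The run must continue until the element becomes void. At that moment the vertex set is $V\setminus R$ and $ab$ is erased. Afterwards only the empty set can be processed. Thus every run accepts the asserted triplet.

On a triplet with support $V$ all elements are deleted, and the answer is read from $G$. This gives $G=\Gamma_V$. □

**Consequence 4.1.** Let a proper $(G,K)$ weakly represent a graphoid $M$. Suppose that $R\neq\emptyset$, that $(ab,R)$ is valid, and that no $(ab,R')$ with $R'\subsetneq R$ is valid. Then $(ab,R)\in K$.

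**Proof:** Since $(ab,\emptyset)$ is not valid, $ab$ is an edge of $G$. A run accepting $\langle ab,V\setminus R\rangle$ must erase it, using an element $(ab,R')\in K$ with $R'\subseteq R$. This element is valid, so $R'=R$. □

**Proof of Theorem 3.1:** Suppose that $(G,K)$ weakly represents the graphoid of Section 3.3 under the path test. Put $U=V\setminus ab$. We have $G=\Gamma_V$, and by (E1) and Consequence 4.1, $K$ contains $(ab,U\setminus u)$ for every $u\in U$.

Consider any run on $(a,\emptyset,b)$. None of these elements is deleted, so the run processes a non-empty set. Let $S$ be the first such set, and choose $u\in S$. The graph is still $G$ at this point.

For the element $(ab,U\setminus u)$, the path test asks whether $a,u,b$ is a path. By (E2) it is not, so the element survives. After restriction its range is $U\setminus S$, which consists of all remaining vertices other than $a,b$. Hence it cannot be degraded later. It becomes void when only $a$ and $b$ remain, and it erases $ab$.

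Every run therefore accepts $(a,\emptyset,b)$, contrary to (E1). □

### 4.2. Properties of the Component Test

**Proof of Theorem 3.2(i):** By Claim 2.3(iii), it suffices to consider a regular annotated graph and the range $S$ of a dominant element. No domain meets $S$. Suppose that the component test degrades $(ab,R)$ because of a component $C$. If $C\cap R=\emptyset$, then the path test degrades it too.

Otherwise $C$ contains adjacent vertices $x\in S\setminus R$ and $u_0\in R$. Take a path $u_0,\dots,u_m=a$ as in Claim 2.3(ii), and suppose that $xa$ is not an edge. Apply (R3) to the ranges $R,S$ and the path $x,u_0,\dots,u_m$.

The resulting element cannot have $x$ in its domain, as $x\in S$. So its domain is $u_iu_j$ with $i<j$, and $j>i+1$ because the edges $u_iu_{i+1}$ are durable. Its range then contains $u_{i+1}$ but not $u_i$, contradicting the choice of the path.

Hence $xa$ is an edge, and likewise $xb$. The path $a,x,b$ meets the path test. □

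For the rest of this section, fix a graphoid $M$.

**Observation 4.2.** If $z$ is free for $\langle ab,T\rangle$, then $\langle ab,T\rangle\in M$ if and only if $\langle ab,Tz\rangle\in M$. The essential triplets generate $M$.

**Proof:** The equivalence follows from the two rules of Claim 2.1. Hence the second rule derives each non-essential elementary triplet of $M$ from two elementary triplets of $M$ with larger support. Now use downward induction on the size of the support. □

**Lemma 4.1.** *Let $H$ be a sound graph over $W$, and let $a,b\in T\subsetneq W$. If $ab$ is a non-edge of $H^T$, then $\langle ab,T\rangle$ is in $M$ and is not essential.*

**Proof:** Membership follows from Claim 2.2. Choose $z\in W\setminus T$. It cannot be joined to both $a$ and $b$ by paths with no inner vertex in $T$, since $ab$ would then be an edge of $H^T$. Say it is not so joined to $a$. Then $\langle az,Tz\rangle\in I(H)\subseteq M$, so $z$ is free. □

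The next lemma says that the component test never produces a false triplet, and never produces an essential triplet that was not supplied.

**Lemma 4.2.** *Let $(G,K)$ be proper, with $G$ sound and all elements valid. At any stage of a run under the component test, with current graph $H$ over $W$, the following hold.*

(a) *If $(ab,R)\in K$ has been neither deleted, degraded nor dropped, then $\langle ab,W\setminus R\rangle\in M$. This triplet is essential only if $W\setminus R=V\setminus R$.*

(b) *If $ab$ is a non-edge of $H$, then $\langle ab,W\rangle\in M$. This triplet is essential only if $W=V$ or $(ab,V\setminus W)\in K$.*

*In particular, every accepted triplet is in $M$.*

**Proof:** Both statements hold initially. Assume that they hold before $S$ is processed, and put $W'=W\setminus S$.

We prove (a) for every element that survives degradation and restriction, including those about to be dropped as void. If $S\subseteq R$, then $W'\setminus R=W\setminus R$ and nothing changes.

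Otherwise let $H^*$ be $H^{W\setminus R}$ with the edge $ab$ removed, if present. This graph is sound by the induction hypotheses. Suppose that it has a path from $a$ to $b$ whose inner vertices lie in $S\setminus R$. The path has at least one inner vertex $x$. It expands to a walk in $H$ from $a$ to $b$ through $x$, with all inner vertices in $(R\cap W)\cup S$. The component test would then have degraded the element.

So there is no such path. Lemma 4.1, applied to $H^*$ and the proper subset $W'\setminus R$ of its vertices, shows that $\langle ab,W'\setminus R\rangle$ is in $M$ and is not essential.

For (b), let $ab$ be a non-edge after the step. If it is a non-edge of $H^{W'}$, use the induction hypothesis when $S=\emptyset$ and Lemma 4.1 when $S\ne\emptyset$. Otherwise it was erased by the restriction of some $(ab,R)\in K$ with $R\cap W'=\emptyset$. By (a), $\langle ab,W'\rangle\in M$, and this triplet is essential only if $R=V\setminus W'$.

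The last assertion follows from (b) and Claim 2.2. □

**Proof of Theorem 3.2(ii):** Take $G=\Gamma_V$, and let $K$ consist of all valid non-void elements. By Lemma 4.2, no run accepts a triplet outside $M$.

Let $(X,Z,Y)\in M$ be non-trivial, with support $T$. If $T=V$, then it is a separation in $G$. Otherwise $(ab,V\setminus T)\in K$ for all $a\in X$ and $b\in Y$. By Observation 4.1, every run ends with a graph over $T$ that has no edge between $X$ and $Y$. □

**Proof of Theorem 3.2(iii):** By Observation 4.1, $G=\Gamma_V$ and Lemma 4.2 applies. Let $\langle ab,T\rangle$ be essential, with $T\ne V$. Some run accepts it, ending with a sound graph $H$ over $W\supseteq T$ such that $ab$ is a non-edge of $H^T$. Lemma 4.1 forces $W=T$. Lemma 4.2(b) then gives $(ab,V\setminus T)\in K$. □

## 5. Regular Annotated Graphs: Additional Proofs

### 5.1. Uniqueness and Minimality

**Lemma 5.1.** *Let $(G,K)$ be proper and regular, and let $M=I(G,K)$. If $(ab,R)\in K$ and $ab\subseteq T\subseteq V\setminus R$, then no $z\in R$ is free for $\langle ab,T\rangle$.*

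**Proof:** Apply the membership algorithm to $\langle az,Tz\rangle$, and consider the path from $z$ to $a$ given by (R1). Every processed set lies in a range that omits $z$, so no vertex of the path is eliminated. Its edges are durable, so none is erased. The path lies in $Ra$ and thus avoids $T\setminus a$. Hence the triplet is rejected. The same argument applies to $\langle bz,Tz\rangle$. □

**Proof of Theorem 3.4:** (i) By Theorem 3.2(i), $(G,K)$ weakly represents $M$ under the component test. So $G=\Gamma_V$ and $K\supseteq K(M)$ by Theorem 3.2(iii). Conversely, each $(ab,R)\in K$ is valid, and Lemma 5.1 with $T=V\setminus R$ shows that its triplet is essential.

(ii) By (i), the essential triplets correspond to the elements of $K$ and the non-edges of $G$. They generate $M$ by Observation 4.2.

For the lower bound, give $\langle ab,T\rangle$ the *label* $(ab,L)$, where $L$ is the union of all sets $R$ with $(ab,R)\in K$ and $R\cap T=\emptyset$. An essential triplet $\langle ab,V\setminus R\rangle$ has the label $(ab,R)$, also when $R=\emptyset$. So distinct essential triplets have distinct labels. By Lemma 5.1, if $z$ is free for $\langle ab,T\rangle$, then $\langle ab,T\rangle$ and $\langle ab,Tz\rangle$ have the same label.

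Apply a rule of Claim 2.1 to premises in $M$. All four triplets in the rule are then in $M$. Hence $z$ is free for $\langle ab,T\rangle$, and $b$ is free for $\langle az,Tz\setminus b\rangle$. Each conclusion therefore has the label of a premise.

Thus derivations create no new labels. Any generating set of elementary triplets must carry the label of every essential triplet. □

**Consequence 5.1.** A graphoid $M$ is given by a regular annotated graph if and only if $(\Gamma_V,K(M))$ is regular.

**Proof:** Necessity follows from Claim 2.3(iv) and Theorem 3.4(i). Conversely, suppose that $(\Gamma_V,K(M))$ is regular. Its graphoid is contained in $M$ by Theorem 3.2(i) and Lemma 4.2. It contains all essential triplets of $M$ by Observation 4.1, so it equals $M$ by Observation 4.2. □

### 5.2. Enumeration

Put $N_m=\binom{m}{\lfloor m/2\rfloor}$, so that $N_m\sim 2^m\sqrt{2/(\pi m)}$. Let $\alpha(m)$ be the number of union-closed families of non-empty subsets of an $m$-set. We use Alekseev's theorem [1], in its complemented form: $\log\alpha(m)=(1+o(1))N_m$. See also [11].

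**Proof of Theorem 3.5:** By Claim 2.3(iv) and Theorem 3.4(i), $r(n)$ is the number of proper regular annotated graphs over $V$.

For the lower bound, let $G$ be complete and fix a three-point set $A$. For each pair in $A$, choose as its ranges any union-closed family of non-empty subsets of $V\setminus A$. Every edge with an end outside $A$ is durable, and no range meets $A$. So (R1) holds with one-edge paths, (R2) holds by construction, and (R3) is vacuous. Therefore
$$\log r(n)\ge3\log\alpha(n-3)=(\tfrac38+o(1))N_n.$$

For the upper bound, first specify $G$ and, for each pair that is a domain, its largest range. This range exists by (R2), and the specification takes $O(n^3)$ bits. Call a pair *heavy* if its largest range has at least $n-3\log n$ points. The ranges of any other pair can be specified with $2^n/n^3$ bits, for a total of at most $2^n/n$ bits.

Let $A$ be the union of the heavy pairs, and let $h=|A|$. By Claim 2.3(i), a range that meets $A$ has at least $n-3\log n$ points. There are only $n^{O(\log n)}$ such sets, so $n^{O(\log n)}$ bits specify all elements with these ranges. The remaining ranges of each heavy pair form a union-closed family on $V\setminus A$. Hence
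$$\log r(n)\le\max_h\binom h2\log\alpha(n-h)+o(N_n).$$

For $h>3\log n$, the expression being maximized is at most $n^22^{n-h}=o(N_n)$. Uniformly for $h\le3\log n$, it equals $(1+o(1))\binom h22^{-h}N_n$. The largest value of $\binom h22^{-h}$ is $3/8$, attained at $h=3$ and $h=4$. □

## 6. Discussion

### 6.1. Lattices of Graphs

Problems 1 and 3 of [8] ask about extending the annotation algorithm from nests to lattices of graphs, and about combining two annotated graphs. Under the component test both are possible, by Theorem 3.2(ii). Under either test, however, the output cannot be kept small.

Fix $m,k\ge1$. Let $V$ consist of $a$, $b$ and disjoint blocks $B_i=\{u_{i,1},\dots,u_{i,2m}\}$ for $1\le i\le k$. Let $F$ be the union of the complete graphs on the sets $abB_i$. For $J\subseteq\{1,\dots,2m\}$ with $|J|\le m$, let $F_J$ be the edgeless graph on $ab\cup\{u_{i,j}:1\le i\le k,\ j\in J\}$.

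Ordered by the subgraph relation, these graphs form a lattice whose size depends only on $m$. Let $M$ be the graphoid generated by their separations.

**Lemma 6.1.** *Under either test, a proper annotated graph that weakly represents $M$ has at least $\binom{2m}{m}^k$ elements.*

**Proof:** For $Z\subseteq V\setminus ab$, put $Z_i=Z\cap B_i$. We show that $(a,Z,b)\in M$ if and only if all $|Z_i|\le m$. Consequence 4.1 then applies to every range with exactly $m$ points in each block.

Suppose that all $|Z_i|\le m$. Start from $(a,\emptyset,b)\in I(F_\emptyset)$, and assume that $(a,\emptyset,bY)\in M$ for $Y=Z_1\cdots Z_{i-1}$. Some $F_J$ gives $(Z_i,b,a)$, and $F$ gives $(Z_i,ab,Y)$. Contraction, Weak Union and Symmetry yield $(a,bY,Z_i)$. A further Contraction yields $(a,\emptyset,bYZ_i)$. By induction and Weak Union, $(a,Z,b)\in M$.

Suppose instead that $|Z_i|>m$. Consider the strictly positive distribution on $\{-1,1\}^V$ proportional to $1+\frac12\prod_{v\in abZ_i}\xi_v$. It factorizes over $F$ and is uniform on the vertex set of each $F_J$. Its graphoid contains $M$ but not $(a,Z,b)$. □

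Here $n=2mk+2$. So for every $\varepsilon\in(0,1)$, lattices of one fixed shape require $(2-\varepsilon)^n$ elements for infinitely many $n$.

For $m=1$ the lattice has four graphs, and $M$ is generated by the two nests $(F_{\{1\}},F)$ and $(F_{\{2\}},F)$. The annotation algorithm gives each nest $2k+1$ elements, while their combination needs at least $2^k$.

### 6.2. Axioms

Problem 4 of [8] asks for a characterization by axioms of the graphoid type. For regular annotated graphs, Consequence 5.1 gives a characterization in terms of the relation alone. It cannot be replaced by universally quantified axioms of that type, even infinitely many, because such axioms are inherited by restrictions to subsets of attributes. This is a familiar obstruction for DAGs.

Indeed, restrict the relation of the DAG $a\to x\leftarrow h\to y\leftarrow b$ to $abxy$. There $(a,Z,b)$ holds exactly when $Z\ne xy$, so $(ab,x)$ and $(ab,y)$ are in $K(M)$ by Observation 4.2. But $(ab,xy)$ is not, because $(a,b,y)$ holds. Thus (R2) fails.

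### 6.3. Open problems

1. Which graphoids can be represented under the path test?
2. Does Theorem 3.3 hold for strictly positive distributions? What is its best constant?
3. For which non-regular cases does $(\Gamma_V,K(M))$ itself weakly represent $M$ under the component test?

## 7. Proof of Theorem 3.3

We need a graphoid in which a constant fraction of all supports carry quadratically many essential triplets each. Large generating sets cannot be the source of such an example, as the following remark shows.

**Remark 7.1.** Every graphoid is generated by at most $n2^{n-1}$ elementary triplets. For each $T$ and each $a\in T$, keep one triplet $\langle az,T\rangle\in M$ if there is one. Any other $\langle ab,T\rangle\in M$ follows from it and from $\langle ab,T\setminus z\rangle$, which is in $M$ by Observation 4.2. Induction on $|T|$ completes the argument.

### 7.1. Graphoids from Lists of Sets

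List all subsets of $V$ in any order $C_0=\emptyset,C_1,\dots,C_s$. Let $\beta(T)$ be the last set in the list that is contained in $T$. Let $M_\beta$ consist of the trivial triplets and all $(X,Z,Y)$ with $\beta(XYZ)\subseteq Z$.

The map $\beta$ is a decision list in the sense of Rivest [12]. The distribution below uses the standard additive method of sharing a secret among each of several coalitions [4, 6].

**Lemma 7.1.** *$M_\beta$ is a graphoid, and it is induced by a distribution of finitely valued variables.*

**Proof:** Intersection holds because $\beta(T)\subseteq ZY$ and $\beta(T)\subseteq ZW$ imply $\beta(T)\subseteq Z$. Instances with a trivial premise are immediate. The other rules will follow once we construct the distribution.

Each vertex receives bits in rounds $j=1,\dots,s$, and its variable is the string of all bits it receives. In round $j$, each vertex $v$ first receives a new fair bit $\rho_{j,v}$. Let $\sigma_j$ be the concatenation of all bits held so far by all vertices, followed by a zero. The members of $C_j$ then receive one string each, called a share. The shares are uniformly random subject to having sum $\sigma_j$ modulo 2. Any proper subfamily of these shares is uniform and independent of everything generated before them.

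Consider a non-trivial triplet $(X,Z,Y)$ with support $T$ and $\beta(T)=C_j$. In each round $i>j$, the set $T$ misses a member of $C_i$. So the bits received by $T$ after round $j$ are independent fair bits, independent of the first $j$ rounds. They do not affect conditional independence within $T$, and we may stop after round $j$. If $j=0$, the variables are then constant and the triplet holds, as required. Assume $j\ge1$.

If $C_j\subseteq Z$, then the variables in $Z$ determine $\sigma_j$, and hence the variables in $X$. So the triplet holds.

Otherwise, by symmetry, take $a\in X\cap C_j$ and any $b\in Y$. Select a bit held by $b$ as follows.

- If $b\notin C_j$, select $\rho_{j,b}$.
- If $b\in C_j$, select the last bit of its share in round $j$.

In either case the selected bit is determined by the variables in $T\setminus b$. In the first case they determine $\sigma_j$, and in the second case the last bits of the shares sum to zero.

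The selected bit is also fair and independent of the variables in $T\setminus ab$, because the share of $a$ is missing. Hence $\langle ab,T\rangle$ fails. By Weak Union, so does $(X,Z,Y)$. □

### 7.2. Choice of the List

Put $k=\lfloor n/8\rfloor$. Mark each non-empty set $C\subseteq V$ independently, with probability $\binom{|C|+k}{k}^{-1}$. Give $C$ the weight $|C|+k+\frac12$ if it is marked, and $|C|$ otherwise. List the sets by non-decreasing weight, breaking ties arbitrarily. The empty set comes first.

Call a set $T\ne V$ of size $t\ge n/2$ *good* if it has a marked subset of size $t-k$ and no larger marked subset.

**Observation 7.1.** A good set is the support of $\binom k2$ essential triplets of $M_\beta$.

**Proof:** The largest weight of a subset of $T$ is $t+\frac12$, and $|\beta(T)|=t-k$. Thus $\langle ab,T\rangle\in M_\beta$ for each of the $\binom k2$ pairs in $T\setminus\beta(T)$.

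For $z\notin T$, the set $Tz$ has weight at least $t+1$. So $\beta(Tz)$ is not a subset of $T$, and it contains $z$. No triplet $\langle vz,Tz\rangle$ is then in $M_\beta$, and $z$ is not free. □

**Lemma 7.2.** *Each set $T\neq V$ of size $t\ge n/2$ is good with probability greater than $0.31$.*

**Proof:** The set $T$ has $\binom tk$ subsets of size $t-k$, each marked with probability $\binom tk^{-1}$. So at least one is marked with probability at least $1-e^{-1}$.

Since $t\ge4k$, we have $\binom t{i-1}\big/\binom ti=i/(t-i+1)<1/3$ for $1\le i\le k$. The expected number of larger marked subsets of $T$ is therefore
$$\sum_{r=1}^k\frac{\binom t{k-r}}{\binom{t+r}k}\le\sum_{r=1}^k\frac{\binom t{k-r}}{\binom tk}\le\sum_{r\ge1}3^{-r}=\frac12 .$$
So there is no such subset with probability at least $1/2$. The two events concern different sets and are independent. Finally, $(1-e^{-1})/2>0.31$. □

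At least $2^{n-1}-1$ proper subsets of $V$ have size at least $n/2$. By Observation 7.1 and Lemma 7.2, some marking satisfies
$$|K(M_\beta)|\ge0.31\,(2^{n-1}-1)\binom k2=\left(\frac{0.31}{256}+o(1)\right)n^22^n .$$
This exceeds $n^22^n/1000$ for large $n$. Lemma 7.1 supplies the distribution. By Theorem 3.2(iii), every proper annotated graph that weakly represents $M_\beta$ under the component test contains all these elements. This proves Theorem 3.3. □
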